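\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Cov}{Cov}

\title{Sparse Estimation Under an Unknown Noise Law:\\ the ORACLE Property Whenever It Is Attainable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse vector is observed through a deterministic linear system with additive noise. Dai and Pelckmans proved that its support can be recovered with almost surely finitely many errors if the noise is white Gaussian and all singular values of the sensing matrix grow like $\sqrt N$. We replace these assumptions by a necessary and sufficient condition. Our estimator is not given the noise law, and has three steps:
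(1) elimination of candidate noise laws,
(2) a test of each support against the remaining laws,
(3) least squares on the selected support.
For every sensing sequence, if some procedure that knows the noise law finds the support with probability tending to one, then this estimator almost surely equals the ORACLE estimator from some sample size on. After centring, every i.i.d.\ noise law is covered, as are large classes of dependent noise. No moment or density is required.
\end{abstract}

\section{Problem settings}

Fix a dimension $n$ and a deterministic \emph{design} $a_1,a_2,\ldots\in\R^n$. Observations arrive one at a time according to
\begin{equation}\label{eq.model}
y_t=a_t^Tx^0+v_t,\qquad t=1,2,\ldots
\end{equation}
Let $A_N$ be the matrix with rows $a_1^T,\ldots,a_N^T$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A_N^TA_N$. The unknown $x^0$ has support $\T$ and lies in the set $\Sigma_s$ of vectors with at most $s$ nonzero entries. The bound $1\le s\le n$ is given; the choice $s=n$ assumes nothing. We write $F$ for the law of the whole noise sequence, and $\PP_{x,F}$ for the law of $y=(y_t)$ when $x^0=x$.

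A \emph{selector} computes a set $\hat\T_N$ from the first $N$ observations. It is \emph{weakly consistent} if $\PP(\hat\T_N=\T)\to1$ for every $x^0\in\Sigma_s$. It is \emph{strongly consistent} if, for every $x^0\in\Sigma_s$,
\begin{equation}\label{eq.strong}
\PP\big(\hat\T_N=\T\text{ for all sufficiently large }N\big)=1 .
\end{equation}
Under (\ref{eq.strong}), the Least Squares Estimate (LSE) on $\hat\T_N$ eventually equals the LSE on $\T$. This is an almost sure form of the ORACLE property of \cite{FL}.

The main theorem of Dai and Pelckmans \cite[Theorem 2]{DP} gives (\ref{eq.strong}) for a thresholded LSE when the noise is white Gaussian and $\lambda_{\min}\asymp\lambda_{\max}\asymp N$. Zhao, Yin and Bai \cite{ZYB}, and then Wang and Zhu \cite{WZ}, weakened the growth condition; see Table~\ref{tab}. For deterministic designs and finite variance, thresholding the error bound of Lai, Robbins and Wei \cite{LRW} needs only $\lambda_{\min}\to\infty$. With infinite variance the LSE needs faster growth \cite{JC}. Strongly consistent criteria based on M-estimation are known under further conditions on the design \cite{WuZen}.

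\begin{table}[ht]
\centering
\caption{Conditions for almost sure support recovery}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & Noise & Design\\ \hline
\cite{DP} & white Gaussian & $\lambda_{\min}\asymp\lambda_{\max}\asymp N$\\ \hline
\cite{ZYB} & martingale differences, moment $>2$ & $\lambda_{\max}^2\log\lambda_{\max}=o(\lambda_{\min}^3)$\\ \hline
\cite{WZ} & martingale differences, moment $>2$ & $\log\lambda_{\max}=o(\lambda_{\min})$\\ \hline
from \cite{LRW} & i.i.d., finite variance & $\lambda_{\min}\to\infty$\\ \hline
Theorem \ref{th.main} & any law in an admissible class & necessary and sufficient\\ \hline
\end{tabular}
\end{table}

These are sufficient conditions, and the true boundary depends on the noise law. For instance, uniform noise permits recovery on some designs with bounded $\lambda_{\max}$. We ask whether one selector can reach the boundary for all laws at once.

To describe the laws allowed, let $\Y=[-\infty,\infty]^{\mathbb N}$, with shift $\tau$. The probability measures on $\Y$ form a compact metrizable space $\mathcal P$ under weak convergence. The actual noise is always real valued; infinite values serve only to obtain compactness. For $c\in\R$, let $F+c$ be the law of $(v_t+c)_t$. A stationary law is \emph{weakly mixing} if $M^{-1}\sum_{m<M}|\Cov(f,f\circ\tau^m)|\to0$ for every bounded Borel $f$. Such a law is ergodic.

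\begin{Definition}\label{def.adm}
A class $\C\subset\mathcal P$ is \emph{admissible} if
\begin{itemize}
\item[(C1)] its members are stationary and weakly mixing;
\item[(C2)] $F\in\C$ and $F+c\in\C$ imply $F+c=F$;
\item[(C3)] it is the union of compact sets $\C_1\subset\C_2\subset\cdots$.
\end{itemize}
\end{Definition}

\begin{Remark}\label{rm.classes}
The strong mixing coefficient $\alpha(m)$ is the supremum of $|\Cov(f,g)|$ over $l\ge1$ and $[0,1]$-valued functions $f(v_1,\ldots,v_l)$ and $g(v_{l+m},v_{l+m+1},\ldots)$. Our main example is $\C^\star=\bigcup_k\C_k^\star$, where
\[
\C^\star_k=\big\{F\text{ stationary}:\ \E\tanh v_1=0,\ \ \alpha(m)\le k/\log(m+1)\text{ for all }m\ge1\big\}.
\]
Continuous $f,g$ suffice in the supremum, so $\C_k^\star$ is closed, hence compact. Strong mixing implies (C1). If $F$ and $F+c$ both lie in $\C^\star$ with $c\ne0$, then all $v_t$ are a.s.\ infinite and $F+c=F$, which gives (C2).

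The equation $\E\tanh v_1=0$ only fixes the origin. Symmetric laws satisfy it, and every real i.i.d.\ law has exactly one translate in $\C^\star$.

Two other admissible classes use the mean to fix the origin. The first consists of the zero-mean i.i.d.\ laws with a moment of some order above one; its compact pieces are given by $\E|v_1|^{1+1/l}\le l$. The second consists of the zero-mean stationary Gaussian laws with $|\Cov(v_1,v_{1+m})|\le k/\log(m+2)$ for some $k$ and all $m\geq0$. It includes long-memory noise.
\end{Remark}

\begin{Definition}\label{def.dist}
A design is \emph{distinguishing} for $F$ if the mixtures $\int\PP_{x,F}\,d\pi(x)$ and $\int\PP_{x,F}\,d\pi'(x)$ are mutually singular whenever $S\ne S'$ have size at most $s$, and $\pi,\pi'$ are probability measures on the vectors with support $S$ and $S'$, respectively.
\end{Definition}

This condition is necessary even for a weakly consistent selector that knows $F$. Our main result, Theorem~\ref{th.main}, shows that it suffices for the strong consistency of a single selector that knows only $\C$. Theorem~\ref{th.explicit} makes the condition explicit in several cases. In particular, for every i.i.d.\ law it follows from
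\begin{equation}\label{eq.I}
\sum_{t=1}^\infty(a_t^Th)^2=\infty\qquad\text{for all }h\in\Sigma_{2s}\setminus\{0\}.
\end{equation}
For $2s\ge n$, Dini's theorem shows that (\ref{eq.I}) means $\lambda_{\min}\to\infty$. For $2s<n$ it allows every $A_N$ to be rank deficient.

Several ideas come from earlier work. The role of singular mixtures goes back to Kraft and Le Cam \cite{Kraft}. Singularity of two given product measures was settled by Kakutani \cite{Kak}, and studied for translates by Shepp \cite{Shepp}. The use of $2s$ columns is familiar from noiseless recovery \cite{DE}. Exhausting hypotheses by closed sets to obtain finitely many errors is due to Dembo and Peres \cite{DeP}; see \cite{Nobel,BSGM} for later results, which concern i.i.d.\ or stationary observations. Our second step is modelled on the uniform tests of algorithmic randomness \cite{BGHRS}. The main new ingredient is Lemma~\ref{lm.noise}: although the observations (\ref{eq.model}) need not be stationary, they determine the noise law for \emph{every} design, even when they do not determine $x^0$.

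\begin{Remark}
The results in \cite{ZYB,WZ} also allow feedback and nonstationary noise, and the proof in \cite{DP} does not need $A_{N+1}$ to extend $A_N$. Theorem~\ref{th.main} does not address those situations.
\end{Remark}

Section 2 defines the estimator and Section 3 analyses it. Section 4 gives an application, shows that the hypotheses cannot be removed, and describes a convex scheme for independent noise.

\section{Algorithm Description}

Fix a sequence $\phi_1,\phi_2,\ldots$ that is uniformly dense in the continuous functions $\Y\to[0,1]$, with $\phi_i$ depending only on $y_1,\ldots,y_i$. By the Stone--Weierstrass theorem, one may list the rational polynomials in $\tanh y_1,\tanh y_2,\ldots$, truncated to $[0,1]$, and insert zero functions where needed. For nonempty compact $\Theta_0,\Theta_1\subset\R^n\times\mathcal P$, the risk of $\phi_i$ as a test is
\[
R_i(\Theta_0,\Theta_1)=\max_{(x,G)\in\Theta_0}\E_{x,G}\,\phi_i+\max_{(x,G)\in\Theta_1}\E_{x,G}(1-\phi_i).
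\]
It depends on the design only through $A_i$.

The algorithm works on levels $k=1,2,\ldots$. Put $Q_k=[-k,k]^n$. For $|S|\le s$, let $B_{S,k}$ be the set of vectors with support $S$ and $1/k\le|x_i|\le k$ for $i\in S$. Let $B'_{S,k}$ be the union of the sets $B_{S',k}$ over $S'\ne S$, $|S'|\le s$. Choose a countable base of nonempty relatively open subsets of $\C_k$, and list as $(V_{k,j},W_{k,j})$, $j=1,2,\ldots$, all ordered pairs of its members with disjoint closures.

Given $N$ observations, proceed as follows.
\begin{itemize}
\item \emph{NOISE:} For $k,j\le N$, look for the least $i\le N$ with
\begin{equation}\label{eq.step1}
R_i\big(Q_k\times\overline V_{k,j},\,Q_k\times\overline W_{k,j}\big)\le2^{-j-k}.
\end{equation}
If it exists and $\phi_i(y)>1/2$, discard $V_{k,j}$. Let $\C_{k,N}$ be the part of $\C_k$ that remains.

\item \emph{SUPPORT:} For $k\le N$, $|S|\le s$ and $G\in\C_k$, put
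\begin{align}
g_i(G)&=\min\Big\{1,\ \big(2-2^kR_i(B'_{S,k}\times\{G\},\,B_{S,k}\times\{G\})\big)_+\Big\},\nonumber\\
\Phi_{S,k,N}(G)&=\sum_{i\le N}\Big[g_i(G)\prod_{l<i}(1-g_l(G))\Big]\phi_i(y).\label{eq.Phi}
\end{align}
Call $S$ \emph{accepted at level $k$} if $\Phi_{S,k,N}(G)>1/2$ for all $G\in\C_{k,N}$. Take the highest level at which some set is accepted, and let $\hat\T_N$ be the lexicographically first set accepted there. If nothing is accepted, let $\hat\T_N=\emptyset$.

\item \emph{RE-LSE:} Return the minimum-norm LSE on the columns in $\hat\T_N$, with zeros elsewhere.
\end{itemize}

\begin{Remark}
The weights in (\ref{eq.Phi}) are nonnegative and sum to at most one. They pick the first good test for the law $G$, in a way that is continuous in $G$. Continuity will let us pass from the true law to its neighbours without a union bound over laws.
\end{Remark}

\begin{Remark}
The selector uses only $\C$, $s$, $A_N$ and $y_1,\ldots,y_N$. It is Borel in $y$, because $\C_{k,N}$ takes finitely many compact values and (\ref{eq.Phi}) is jointly continuous in $(y,G)$. Its purpose is to determine what is attainable, and it is not computationally practical. The last step is that of \cite{DP}. Under heavy tails a robust fit can be used instead, and it too will eventually equal its ORACLE version.
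\end{Remark}

\section{Analysis of the algorithm}

We first study what the infinite record $y$ determines, and then show that the algorithm extracts it in finite time.

Given a prior $\pi$, draw $(x,F)\sim\pi$, then $v\sim F$, and set $y_t=a_t^Tx+v_t$. Call a random variable \emph{observable} if it is a.s.\ equal to a Borel function of $y$. Limits in probability of observable variables are observable. If a variable is observable under $\pi=(\pi_0+\pi_1)/2$ and takes values in disjoint Borel sets under $\pi_0$ and $\pi_1$, then the two mixture laws of $y$ are singular.

Suppose that $y_t=c_t^Tz+e_t$, where $c_t\in\R^m$ is deterministic and $z\in\R^m$ is random. The set
\[
L=\{u\in\R^m:\ u^Tz\text{ is observable}\}
\]
is a deterministic linear subspace. Let $\Pi$ be the orthogonal projector onto $L^\perp$, and put $b_t=\Pi c_t$. Then
\begin{equation}\label{eq.r}
r_t=y_t-c_t^T(I-\Pi)z=b_t^Tz+e_t
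\end{equation}
is observable. Call a sequence of finite nonempty index sets $I_j$ \emph{aligned} if there is a unit vector $u$ such that $b_t\ne0$ and $\|b_t/\|b_t\|-u\|\le1/j$ for all $t\in I_j$. Call a function \emph{monotone} if adding nonnegative real numbers to its arguments never decreases it.

\begin{Lemma}\label{lm.dir}
No aligned sequence has the following property: for all rationals $q<q'$ there are monotone Borel $\{0,1\}$-valued functions $\chi_j$ such that, in probability,
\begin{equation}\label{eq.chi}
\chi_j\big((q\|b_t\|+e_t)_{t\in I_j}\big)\to0,\qquad
\chi_j\big((q'\|b_t\|+e_t)_{t\in I_j}\big)\to1 .
\end{equation}
\end{Lemma}
\begin{proof}
Suppose that one does. Its unit vector $u$ lies in $L^\perp$. Fix $q<q'$, and pass to a subsequence along which (\ref{eq.chi}) holds a.s. Let $E_{q,q'}$ be the observable event that $\chi_j((r_t)_{t\in I_j})\to1$ along this subsequence.

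If $u^Tz<q$, then $b_t^Tz\le q\|b_t\|$ on $I_j$ for all large $j$. If $u^Tz>q'$, then $b_t^Tz\ge q'\|b_t\|$ on $I_j$ for all large $j$. Monotonicity gives, up to null sets,
\[
\{u^Tz>q'\}\subset E_{q,q'}\subset\{u^Tz\ge q\}.
\]
Hence $u^Tz=\sup\{q:E_{q,q'}\text{ occurs for some }q'>q\}$ a.s. Thus $u\in L$, a contradiction.
\end{proof}

Let $\psi=\tanh$ on $\R$ and $\psi(\pm\infty)=0$. This function is monotone in the above sense. If $F(|v_1|<\infty)>0$, then $c\mapsto\E_F\psi(v_1-c)$ is continuous, is strictly decreasing and changes sign. Its zero $\mu(F)$ is a Borel function of $F$, since $\mu(F)>c$ exactly when $\E_F\psi(v_1-c)>0$. For the remaining laws put $\mu(F)=0$.

\begin{Lemma}\label{lm.noise}
For every design, every admissible $\C$ and every prior on $\R^n\times\C$, the law $F-\mu(F)$ is observable.
\end{Lemma}
\begin{proof}
By the ergodic theorem, the event $\{F(|v_1|<\infty)=0\}$ agrees a.s.\ with the event that all $y_t$ are infinite. On it $y=v$, and $F$ is the limit of the empirical measures $N^{-1}\sum_{t<N}\delta_{\tau^ty}$. We may therefore condition on its complement.

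Apply the notation above with $z=(x,\mu(F))$, $c_t=(a_t,1)$ and $e_t=v_t-\mu(F)$. We claim that
\begin{equation}\label{eq.density}
\{t:\|b_t\|\ge\eta\}\text{ has density zero for every rational }\eta>0 .
\end{equation}
Suppose that this fails for some $\eta$. A finite union of sets of density zero has density zero. So, by compactness of the sphere, there is a unit vector $u$ such that each set
\[
J_j=\big\{t:\ \|b_t\|\ge\eta,\ \|b_t/\|b_t\|-u\|\le1/j\big\}
\]
has upper density $2\delta_j>0$. Thus $I=J_j\cap[1,M]$ has at least $\delta_jM$ elements for arbitrarily large $M$. For such $M$ and $f=\psi(\cdot+\gamma)$, conditioning on $F$ gives
\[
\E\Big(\frac1{|I|}\sum_{t\in I}f(e_t)-\E_Ff(e_1)\Big)^2
\le\frac{2}{\delta_j^2}\,\E\,\frac1M\sum_{m=0}^{M-1}\big|\Cov_F(f(e_1),f(e_{1+m}))\big| .
\]
The right side tends to zero as $M\to\infty$, by (C1) and dominated convergence. Enumerate the rationals. Choose $I_j=I$ with $M$ so large that the bound is at most $1/j$ for the first $j$ rationals $\gamma$. The sets $I_j$ are aligned.

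Given rationals $q<q'$, put $\bar q=(q+q')/2$ and $\gamma=\eta(q'-q)/2$. Let $\chi_j((\xi_t)_{t\in I_j})$ be the indicator of
\[
\frac1{|I_j|}\sum_{t\in I_j}\psi(\xi_t-\bar q\|b_t\|)>0 .
\]
At $\xi_t=q'\|b_t\|+e_t$, this average is at least the average of $\psi(e_t+\gamma)$, which converges in probability to $\E_F\psi(e_1+\gamma)>0$. At $\xi_t=q\|b_t\|+e_t$, it is at most the average of $\psi(e_t-\gamma)$, whose limit is negative. So (\ref{eq.chi}) holds, contradicting Lemma~\ref{lm.dir}. This proves (\ref{eq.density}).

By (\ref{eq.r}), $|\tanh r_t-\tanh e_t|\le\|b_t\|\|z\|$. Each $\phi_i$ is a uniformly continuous function of finitely many of the variables $\tanh y_t$. Hence (\ref{eq.density}) implies
\[
\frac1N\sum_{t<N}\big(\phi_i(\tau^tr)-\phi_i(\tau^te)\big)\to0\qquad\text{for every }i .
\]
By the ergodic theorem, the observable measures $N^{-1}\sum_{t<N}\delta_{\tau^tr}$ therefore converge a.s.\ to $F-\mu(F)$.
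\end{proof}

Lemma~\ref{lm.dir} also gives explicit forms of Definition~\ref{def.dist}. For a density $f$, write
\[
H^2(\delta)=1-\int\sqrt{f(\xi)f(\xi-\delta)}\,d\xi .
\]

\begin{Theorem}\label{th.explicit}
Let $F$ be a stationary law of real-valued noise.
\begin{itemize}
\item[(i)] If $\sum_m\alpha(m)<\infty$, in particular if the noise is i.i.d., every design satisfying (\ref{eq.I}) is distinguishing.
\item[(ii)] If the noise is i.i.d.\ with an absolutely continuous density $f$ and $\mathcal I=\int f'^2/f<\infty$, a design is distinguishing if and only if (\ref{eq.I}) holds.
\item[(iii)] If the noise is i.i.d.\ with a log-concave density, a design is distinguishing if and only if $\sum_tH^2(a_t^Th)=\infty$ for all $h\in\Sigma_{2s}\setminus\{0\}$.
\item[(iv)] If the noise is zero-mean Gaussian and $(v_1,\ldots,v_N)$ has nonsingular covariance $\Gamma_N$ for all $N$, a design is distinguishing if and only if $h^TA_N^T\Gamma_N^{-1}A_Nh\to\infty$ for all $h\in\Sigma_{2s}\setminus\{0\}$.
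\end{itemize}
\end{Theorem}
\begin{proof}
\emph{Sufficiency.} Take $S,S',\pi,\pi'$ as in Definition~\ref{def.dist}, and put $U=S\cup S'$. It is enough to show that $z=x_U$ is observable under $(\pi+\pi')/2$.

In case (iv), the form $h^TA_N^T\Gamma_N^{-1}A_Nh=\sup_{\xi\in\R^N}(2\xi^TA_Nh-\xi^T\Gamma_N\xi)$ is nondecreasing in $N$. By Dini's theorem it diverges uniformly over unit vectors supported in $U$. The generalized LSE on $U$ thus has covariance tending to zero, and $z$ is observable.

In the other cases use (\ref{eq.r}) with $c_t=(a_t)_U$ and $e_t=v_t$, and suppose that $L^\perp$ contains a unit vector $h$. Extended by zeros, $h$ lies in $\Sigma_{2s}$, and $\|b_t\|\ge|a_t^Th|$. We use the following consequence of compactness of the sphere. If $\omega_t\ge0$ vanishes whenever $b_t=0$, and $\sum_t\omega_t=\infty$, then some direction has divergent total weight in each of its neighbourhoods. Hence there are aligned sets with $\sum_{t\in I_j}\omega_t\ge j$.

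For (i), which also covers (ii), take $w_t=\min(1,\|b_t\|)$ and $\omega_t=w_t^2$. Put $D_j=\sum_{t\in I_j}w_t^2$. Given $q<q'$, put $\bar q=(q+q')/2$ and $\gamma=(q'-q)/2$, and let $\chi_j$ indicate that
\[
\sum_{t\in I_j}w_t\,\psi(\xi_t-\mu(F)-\bar q\|b_t\|)>0 .
\]
The increasing function $\delta\mapsto\E\psi(v_1-\mu(F)+\delta)$ vanishes at zero and has derivative at least some $c>0$ on $[-\gamma,\gamma]$. At the two arguments in (\ref{eq.chi}), the sum therefore has mean at most $-c\gamma D_j$ and at least $c\gamma D_j$, respectively. Its variance is at most $(1+8\sum_m\alpha(m))D_j$. Chebyshev's inequality gives (\ref{eq.chi}), contradicting Lemma~\ref{lm.dir}.

For (iii), the function $1-H^2$ is even, and it is log-concave because marginals of log-concave functions are log-concave \cite{Pre}. Thus $H$ is nondecreasing in $|\delta|$, and we may take $\omega_t=H^2(\|b_t\|)$. The triangle inequality for Hellinger distance makes $H$ subadditive. So $H(\delta)\le lH((q'-q)\delta)$ with $l=\lceil1/(q'-q)\rceil$. Let $p$ and $p'$ be the joint densities of the two arguments in (\ref{eq.chi}). A log-concave location family has monotone likelihood ratio, so the indicator of $\{p'>p\}$ has a monotone version $\chi_j$. Its two error probabilities add up to
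\[
\int\min(p,p')\le\prod_{t\in I_j}\big(1-H^2((q'-q)\|b_t\|)\big)\le e^{-j/l^2}.
\]
This again contradicts Lemma~\ref{lm.dir}.

\emph{Necessity.} Let $h\in\Sigma_{2s}\setminus\{0\}$ violate the stated condition. For $\epsilon>0$, write $\epsilon h=x-x'$ with $x,x'\in\Sigma_s$ having disjoint, and hence different, supports. The laws $\PP_{x,F}$ and $\PP_{x',F}$ are not singular if the Hellinger affinities of their first $N$ coordinates stay bounded away from zero.

In (iv) these affinities equal $\exp(-\epsilon^2h^TA_N^T\Gamma_N^{-1}A_Nh/8)$. In (ii) and (iii) they are at least $1-\sum_tH^2(\epsilon a_t^Th)$, and the sum tends to zero with $\epsilon$. In (ii) this follows from $H^2(\delta)\le\mathcal I\delta^2/8$. In (iii) it follows from the continuity and monotonicity of $H$, by dominated convergence.
\end{proof}

We now pass to finitely many observations. The map $(x,v)\mapsto(a_t^Tx+v_t)_t$ is continuous from $\R^n\times\Y$ to $\Y$. Therefore $(x,F)\mapsto\E_{x,F}\phi$ is continuous for continuous $\phi$, and the functions $g_i$ are continuous. The next lemma is a version of the Kraft--Le Cam argument.

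\begin{Lemma}\label{lm.sep}
Let $\Theta_0,\Theta_1\subset\R^n\times\mathcal P$ be nonempty and compact. If every mixture of the laws $\PP_{x,F}$ over $\Theta_0$ is singular to every mixture over $\Theta_1$, then $\inf_iR_i(\Theta_0,\Theta_1)=0$.
\end{Lemma}
\begin{proof}
Sion's theorem \cite{Sion} allows infimum and maximum to be exchanged for a separately affine and continuous function on a product of two convex sets, one of them compact. Apply it to $\E_{\pi_0}\phi+\E_{\pi_1}(1-\phi)$, where $\phi:\Y\to[0,1]$ is continuous and $(\pi_0,\pi_1)$ ranges over the compact set of pairs of priors. For fixed priors the infimum over $\phi$ is zero, since the indicator of a separating set can be approximated by such $\phi$ in $L^1$ of the sum of the two mixtures. Hence the infimum over $\phi$ of the maximum is zero. Finally, approximate $\phi$ uniformly by the $\phi_i$.
\end{proof}

\begin{Lemma}\label{lm.level}
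Let the design be distinguishing for $F\in\C_k$, and let $x^0\in B_{\T,k}$. With probability at least $1-2^{n+3-k}$, no set $S\ne\T$ is ever accepted at level $k$, and $\T$ is accepted at level $k$ for all large $N$.
\end{Lemma}
\begin{proof}
Consider the first step. The sets $\overline V_{k,j}+\R$ and $\overline W_{k,j}+\R$ are $\sigma$-compact, and they are disjoint by (C2). By Lemma~\ref{lm.noise}, the sets $Q_k\times\overline V_{k,j}$ and $Q_k\times\overline W_{k,j}$ satisfy the hypothesis of Lemma~\ref{lm.sep}. So for each $j$ there is a least index $i$ satisfying (\ref{eq.step1}), and the algorithm uses it as soon as $N\ge\max(i,j,k)$.

Say that test $j$ errs if $F\in V_{k,j}$ and $\phi_i(y)>1/2$, or if $F\in W_{k,j}$ and $\phi_i(y)\le1/2$. By Markov's inequality, the probability that some test errs is at most $\sum_j2^{1-j-k}\le2^{1-k}$. If none errs, $F$ is never discarded. Every other $G\in\C_k$ is eventually discarded, because $G\in V_{k,j}$ and $F\in W_{k,j}$ for some $j$. Thus
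\begin{equation}\label{eq.shrink}
\text{the compact sets }\C_{k,N}\text{ decrease to }\{F\}.
\end{equation}

Consider the second step. Let $\Phi_S$ be the limit in $N$ of the nondecreasing sequence $\Phi_{S,k,N}(F)$. Its weights are deterministic, and only tests of risk below $2^{1-k}$ receive positive weight. For $S\ne\T$ we have $x^0\in B'_{S,k}$, so $\E\Phi_S\le2^{1-k}$.

A prior on $B'_{\T,k}$ is a finite mixture of priors on single supports. Definition~\ref{def.dist} and Lemma~\ref{lm.sep} therefore give, for $S=\T$, an index $i$ with $g_i(F)=1$. The weights of $\Phi_\T$ then sum to one, and $\E(1-\Phi_\T)\le2^{1-k}$. By Markov's inequality, outside an event of probability at most $2^n2^{2-k}$,
\begin{equation}\label{eq.sign}
\Phi_\T>1/2,\qquad\Phi_S\le1/2\quad\text{for all }S\ne\T .
\end{equation}

Suppose that (\ref{eq.shrink}) and (\ref{eq.sign}) hold. Since $F\in\C_{k,N}$ for every $N$, no $S\ne\T$ is ever accepted at level $k$. Choose $M$ with $\Phi_{\T,k,M}(F)>1/2$. The set $O=\{G\in\C_k:\Phi_{\T,k,M}(G)>1/2\}$ is an open neighbourhood of $F$. By (\ref{eq.shrink}), $\C_{k,N}\subset O$ for all large $N$. Since $\Phi_{\T,k,N}\ge\Phi_{\T,k,M}$ for $N\ge M$, the set $\T$ is accepted for all large $N$.
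\end{proof}

We can now prove the main result.

\begin{Theorem}\label{th.main}
Let $\C$ be admissible and $1\le s\le n$. For every design and every real-valued noise with law $F\in\C$, the following are equivalent.
\begin{itemize}
\item[(a)] Some selector, which may depend on $F$ and on the entire design, is weakly consistent.
\item[(b)] The design is distinguishing for $F$.
\item[(c)] The selector of Section 2 is strongly consistent.
\end{itemize}
When they hold, for every $x^0\in\Sigma_s$ the final estimate a.s.\ equals the ORACLE LSE for all large $N$.
\end{Theorem}
\begin{proof}
Clearly (c) implies (a). Assume (a), and take $S,S',\pi,\pi'$ as in Definition~\ref{def.dist}. By dominated convergence, the probability of selecting $S$ tends to one under the first mixture and to zero under the second. The mixtures have total variation distance one, which gives (b).

Assume (b), and fix $x^0\in\Sigma_s$. For all large $k$ we have $F\in\C_k$ and $x^0\in B_{\T,k}$. By the Borel--Cantelli lemma, there is a.s.\ a finite $K$ such that the conclusion of Lemma~\ref{lm.level} holds at every level $k\ge K$. For all large $N$ the set $\T$ is accepted at level $K$, so the highest level with an accepted set is at least $K$. At such a level only $\T$ can be accepted. Hence $\hat\T_N=\T$ for all large $N$.
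\end{proof}

\begin{Corollary}
With $\C=\C^\star$, the selector of Section 2 is strongly consistent for every design satisfying (\ref{eq.I}) and every i.i.d.\ noise with $\E\tanh v_1=0$. If (\ref{eq.I}) fails, no selector is weakly consistent under white Gaussian noise.
\end{Corollary}
\begin{proof}
Combine Theorem~\ref{th.main} with Theorem~\ref{th.explicit}(i) and (ii).
\end{proof}

The assumptions of \cite{DP} imply (\ref{eq.I}) with $s=n$, so they are a special case.

\section{Illustrative Examples}

\subsection{Example 1: fading sinusoids}

We modify the sinusoid example of \cite{DP} by letting the amplitudes decay:
\[
a_t=t^{-\beta}(\sin\omega_1t,\ldots,\sin\omega_nt)^T,
\]
where $\beta\ge0$ and the $\omega_i\in(0,\pi)$ are distinct. For $h\ne0$, the sequence $p_t=\sum_ih_i\sin\omega_it$ is bounded. Summing geometric series gives $\sum_{t\le N}p_t^2=N\|h\|^2/2+O(1)$. By partial summation, $\sum_tt^{-\gamma}p_t^2$ diverges exactly when $\gamma\le1$. The same holds for $\sum_tt^{-\gamma}|p_t|$, since $p_t^2\le C|p_t|\le C^2$ for some $C$.

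Run the algorithm with $\C^\star$. Under i.i.d.\ Gaussian or Cauchy noise, it is strongly consistent exactly when $\beta\le1/2$. Under i.i.d.\ uniform noise on $[-1,1]$ we have $H^2(\delta)=\min(1,|\delta|/2)$, and the same algorithm is strongly consistent exactly when $\beta\le1$. No selector improves either range. The theorem of \cite{DP} covers only $\beta=0$. For $\beta>1/2$ the matrices $A_N^TA_N$ are bounded, so none of the earlier results in Table~\ref{tab} applies.

\subsection{Example 2: the hypotheses cannot be removed}

Without (C2), the design $a_t=1$ confounds the signal with a shift of the noise. We consider the other hypotheses in turn.

\emph{Ergodicity cannot replace weak mixing.} Take $n=s=1$, $a_t=\cos t$ and $v_t=\varrho\cos(t+\vartheta)$, with $\vartheta$ uniform on $[0,2\pi]$. For $\varrho\in[1,2]$ these laws are stationary and ergodic, and form a compact class satisfying (C2). From $N=2$ on, the data are equivalent to the complex number $\zeta=x^0+\varrho e^{\mathrm i\vartheta}$. If $\varrho$ is known, declaring $x^0=0$ exactly when $|\zeta|=\varrho$ is a.s.\ correct. If $\varrho$ is drawn uniformly from $[1,2]$, the laws of $\zeta$ for $x^0=0$ and $x^0=1/2$ have positive densities on overlapping annuli. So no selector is weakly consistent for all $\varrho$.

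\emph{Condition (C3) cannot be dropped.} Take $n=s=1$, $a_t=1$, and all zero-mean stationary Gaussian laws whose covariances tend to zero. They satisfy (C1) and (C2). For each known law, thresholding the sample mean at the fourth root of its variance is weakly consistent. Suppose that one selector were weakly consistent for all these laws.

We construct $v=\xi^{(0)}+\sum_{j\ge1}\sigma_j\xi^{(j)}$ from independent Gaussian sequences, where $\xi^{(0)}$ is standard white noise and $\xi^{(j)}$ has covariance $\varrho_j^{|m|}$. Suppose that the earlier terms and $\sigma_j>0$ have been chosen, and omit the later terms for now. With $\varrho_j=1$, the $j$th term acts as a random nonzero $x^0$. So at some time $N_j>N_{j-1}$ the selector returns $\{1\}$ with probability above $1/2$. A nondegenerate Gaussian law is continuous in total variation as a function of its covariance. The inequality therefore persists for some $\varrho_j\in(0,1)$ and all sufficiently small $\sum_{l>j}\sigma_l^2$. Continue inductively, respecting these restrictions. The resulting law is in the class, yet for $x^0=0$ the selector errs with probability above $1/2$ at every $N_j$.

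\emph{The bound $s$ must be supplied.} Take $n=3$ and white Gaussian noise. Consider a selector that uses only $A_N$ and the data, and is weakly consistent on $\Sigma_1$ whenever (\ref{eq.I}) holds with $s=1$. Put $x=(1,0,0)^T$, $x'=(0,1,1)^T$ and $h=x-x'$. Let the rows alternate between two basis vectors of $h^\perp$, with occasional insertions of $h$.

With finitely many insertions, (\ref{eq.I}) holds for $s=1$, and the laws under $x$ and $x'$ are equivalent. So the probability of selecting $\{1\}$ under $x'$ tends to one. Each time, wait until it exceeds $1/2$, complete another alternation, and insert $h$ again. The limiting design satisfies (\ref{eq.I}) with $s=3$, but the selector is not consistent at $x'$.

\subsection{Example 3: a convex scheme for independent noise}

If one aims only at condition (\ref{eq.I}) and independent noise, a robust version of the scheme in \cite{DP} suffices. It combines a Mallows-type weighted M-estimator with the following result of Cohen et al.\ \cite[Lemma 1]{Cohen}. For $c_1,\ldots,c_N\in\R^d$ and $k\ge1$, there are weights $w_t\in[0,1]$, at most $dk$ of them different from $1$, such that
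\begin{equation}\label{eq.lev}
w_t^2\,c_t^T\Lambda^\dagger c_t\le1/k\quad\text{for all }t,\qquad\text{where }\Lambda=\sum_{t\le N}w_t^2c_tc_t^T .
\end{equation}

Let $d=\min(2s,n)$, and fix positive thresholds $\theta_k\downarrow0$. For each $U$ of size $d$, choose such weights for $c_t=(a_t)_U$. Let $N_k$ be the first $N$ at which $\Lambda\succeq k\theta_k^{-2}I$ for every $U$. Summing (\ref{eq.lev}) over $t$ shows that $N_k\ge dk$. At time $N_k$, minimize
\[
\ell_U(x)=\sum_{t\le N_k}w_t\log\cosh(y_t-c_t^Tx),
\]
and soft-threshold the minimizer at $\theta_k$, obtaining a support $\hat\T(U)\subset U$. Select a set $S$ of size at most $s$ with $\hat\T(U)=S$ for all $U\supset S$, or $\emptyset$ if there is none. At time $N$, use the selection for the largest $k$ with $N_k\le N$. For $s=n$ there is only one set $U$.

The next bound concerns the number of samples needed, a question raised in \cite{DP} and treated for Hammerstein systems in \cite{WZ}. We do not claim that it is sharp. Put
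\[
D_N(\theta)=\min_{h\in\Sigma_{d},\ \|h\|=\theta}\ \sum_{t\le N}\min\{1,(a_t^Th)^2\}.
\]

\begin{Proposition}\label{pr.convex}
Let the $v_t$ be independent, with $\E\tanh v_t=0$ and $\E\cosh^{-2}(|v_t|+1)\ge\kappa>0$. If $|x^0_i|\ge2\theta_K$ for all $i\in\T$, and $D_M(\theta_K)\ge(d+1)K$, then this scheme satisfies
\[
\PP\big(\hat\T_N\ne\T\text{ for some }N\ge M\big)\le99\,\kappa^{-2}(9n)^de^{-\kappa^2K/32}.
\]
In particular, it is strongly consistent under (\ref{eq.I}).
\end{Proposition}

Appendix A contains the proof. Every i.i.d.\ law has some $\kappa>0$, and the scheme does not use its value.

\section{Conclusion}

For deterministic designs and any admissible class of noise laws, one estimator has the almost sure ORACLE property in every case where a procedure that knows the law can recover the support in probability. The condition on the design is explicit for Gaussian noise, and for i.i.d.\ noise with a log-concave density or finite Fisher information. Two questions remain open. We have no closed form of Definition~\ref{def.dist} for an arbitrary irregular law. We also do not know whether an efficient algorithm can cover the whole range of Theorem~\ref{th.main}, beyond the part covered by Proposition~\ref{pr.convex}.

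\appendix
\section{Proof of Proposition \ref{pr.convex}}

Since at most $dk$ weights differ from $1$, every $h\in\R^d$ with $\|h\|=\theta_k$ satisfies $h^T\Lambda h\ge D_N(\theta_k)-dk$. Hence $N_K\le M$, and only levels $k\ge K$ are used from time $M$ on.

Fix such a level with $N_k<\infty$, and a set $U\supset\T$. Put $z_t=w_t\Lambda^{-1/2}c_t$ and $q_t=\cosh^{-2}(|v_t|+1)$. Then $\sum_tz_tz_t^T=I$ and $\|z_t\|^2\le1/k$. For a unit vector $u$, we have $\sum_t(u^Tz_t)^2=1$ and $\sum_t(u^Tz_t)^4\le1/k$. Hoeffding's inequality gives
\begin{align*}
\PP\Big(\sum_t(u^Tz_t)\tanh v_t\ge\kappa\sqrt k/4\Big)&\le e^{-\kappa^2k/32},\\
\PP\Big(\Big|\sum_t(u^Tz_t)^2(q_t-\E q_t)\Big|\ge\kappa/4\Big)&\le2e^{-\kappa^2k/32}.
\end{align*}
The unit sphere has a $1/4$-net with at most $9^d$ points. The norm of a vector, or of a symmetric matrix, is at most twice the corresponding maximum over this net. So, except with probability $3\cdot9^de^{-\kappa^2k/32}$,
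\begin{equation}\label{eq.good}
\Big\|\sum_tz_t\tanh v_t\Big\|<\frac{\kappa\sqrt k}2,\qquad\sum_tq_tz_tz_t^T\succeq\frac\kappa2I .
\end{equation}

Let $h=\sqrt k\,\Lambda^{-1/2}u$ with $\|u\|=1$, and put $\epsilon_t=w_tc_t^Th=\sqrt k\,u^Tz_t$. Then $|\epsilon_t|\le1$, and $\epsilon_t$ lies between $0$ and $c_t^Th$. Therefore
\[
\epsilon_t\big(\tanh v_t-\tanh(v_t-c_t^Th)\big)\ge\epsilon_t\big(\tanh v_t-\tanh(v_t-\epsilon_t)\big)\ge q_t\epsilon_t^2 .
\]
Under (\ref{eq.good}) it follows that
\[
h^T\nabla\ell_U(x^0_U+h)\ge\sum_tq_t\epsilon_t^2-\sum_t\epsilon_t\tanh v_t>0
\]
whenever $h^T\Lambda h=k$. By convexity, the minimizer $\hat x$ satisfies $(\hat x-x^0_U)^T\Lambda(\hat x-x^0_U)<k$. Thus $\|\hat x-x^0_U\|<\theta_k$, and $\hat\T(U)=\T$.

If this holds for all $U\supset\T$, then $\T$ qualifies for selection. No other $S$ does, since some $U$ contains $S\cup\T$. Sum the failure probabilities over at most $n^d$ sets $U$ and over $k\ge K$, using $(1-e^{-\kappa^2/32})^{-1}\le33\kappa^{-2}$. This gives the bound. Under (\ref{eq.I}), Dini's theorem gives $D_N(\theta)\to\infty$ for each $\theta>0$. So $K$ can be taken arbitrarily large, which proves strong consistency.\qed

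\end{document}
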